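# A Short Proof of Posterior Rates for Location-Scale Mixtures of Symmetric Stable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location-scale mixture of symmetric stable densities of index $0<r\le 2$ is to be estimated, with independent Dirichlet process priors on the two mixing distributions. Scricciolo showed that the posterior contracts in Hellinger distance at rate $n^{-1/2}(\log n)^\kappa$ when the true mixing distributions have exponential-type tails and the base measures have exponential-type tails that are no lighter. We give a short, self-contained proof. It treats all indices $r$ at once, uses no Kullback–Leibler neighbourhoods, and invokes no general contraction theorem. It also yields an explicit $\kappa$ and does not need the true scale distribution to have bounded support.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f_0$ on $\mathbb R$, to be estimated under a Dirichlet process mixture prior of the kind proposed by Ferguson [3] and Lo [8]. If $f_0$ is itself a mixture of a very smooth kernel, with light-tailed mixing distribution, the posterior may concentrate almost as fast as in a parametric problem. Ghosal and van der Vaart [5] proved this for normal mixtures with scales in a compact interval, and Scricciolo [10] for location mixtures of super-smooth kernels. Theorem 1 of Scricciolo [11], which is our subject, covers location-scale mixtures of symmetric stable laws, with scales that may approach zero. Its proof checks entropy, remaining mass and Kullback–Leibler prior mass conditions of the type introduced by Ghosal, Ghosh and van der Vaart [4], and it refers to the working paper [9] for part of each. The finite approximation on which it rests takes separate arguments for $r\le1$, $1<r<2$ and $r=2$.

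Our proof starts from the observation that, in this model, accuracy $n^{-3}$ costs only a constant factor more than accuracy $n^{-1/2}$ in log prior mass and in entropy. We therefore work throughout at $L^1$-accuracy $n^{-3}$. Two densities that close give almost the same law to the whole sample, so no likelihood ratio has to be bounded. The proof then involves one kind of set, a box in the stick-breaking coordinates of the prior. One box lies next to $f_0$, and a moderate number of boxes carry nearly all the prior mass. Finite approximation is needed only to locate the first box. It follows from a single Taylor estimate, which serves for both location and scale and for every $r$.

The individual tools are known, and the contribution is the way they are combined. Replacing the law of the sample by a prior average over a small ball, and bounding Hellinger affinities of such averages, are ideas of Le Cam [6, 7]; see Birgé [1], and Walker [14] for the argument through predictive densities. Moment matching by Carathéodory's theorem comes from [5], and its use on Fourier transforms, with moments of $\sigma^r$, from [11]. The stick-breaking sieve is due to Shen, Tokdar and Ghosal [13], and stick-breaking lower bounds on prior mass appear in [10]. All the versions needed here are proved below. We take for granted only Sethuraman's representation [12] and textbook facts. Section 2 contains the theorem and its proof, and the Appendix contains the approximation lemma.

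## 2 Main Result

Let $K$ be the symmetric stable density with Fourier transform $\Phi_K(t)=e^{-\rho|t|^r}$, where $\rho>0$ and $0<r\le2$, and put $K_\sigma:=\sigma^{-1}K(\cdot/\sigma)$. For distributions $F$ on $\mathbb R$ and $G$ on $(0,\infty)$, let
$$f_{F,G}(x):=\iint K_\sigma(x-\theta)\,\mathrm dF(\theta)\,\mathrm dG(\sigma).$$
Under the prior $\pi$, $F$ and $G$ are independent Dirichlet processes. Their base measures $\alpha$ and $\beta$ have finite positive masses $|\alpha|,|\beta|$ and normalizations $\bar\alpha,\bar\beta$. The observations are i.i.d. from $f_0=f_{F_0,G_0}$, and $\mathbb E_0$ is the corresponding expectation. The Hellinger distance is $d_{\mathrm H}(f,g):=\|\sqrt f-\sqrt g\|_2$, so that $d_{\mathrm H}^2(f,g)\le\|f-g\|_1$. The assumptions on the scale are taken from [11].

**(A)** For some $d_1,d_2>0$ and $0<\gamma_1^0,\gamma_2^0\le\infty$,
$$G_0((0,s])\lesssim e^{-d_1s^{-\gamma_1^0}}\ \text{ as }s\to0,\qquad G_0((s,\infty))\lesssim e^{-d_2s^{\gamma_2^0}}\ \text{ as }s\to\infty.\tag{1}$$

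**(B)** The density $\beta'$ of $\beta$ is continuous and positive on $(0,\infty)$. For some $C_j,D_j>0$, $q_j,r_j\ge0$ and $0<\gamma_1,\gamma_2\le\infty$, it satisfies
$$C_1\sigma^{-q_1}e^{-C_2\sigma^{-\gamma_1}(\log(1/\sigma))^{r_1}}\le\beta'(\sigma)\le C_3\sigma^{-q_1}e^{-C_4\sigma^{-\gamma_1}(\log(1/\sigma))^{r_1}}\tag{2}$$
for small $\sigma$, and
$$D_1\sigma^{q_2}e^{-D_2\sigma^{\gamma_2}(\log\sigma)^{r_2}}\le\beta'(\sigma)\le D_3\sigma^{q_2}e^{-D_4\sigma^{\gamma_2}(\log\sigma)^{r_2}}\tag{3}$$
for large $\sigma$.

*Remark 1* An infinite exponent means that the measure vanishes near the corresponding end of $(0,\infty)$, and we set $1/\infty=0$. If $\gamma_1$ or $\gamma_2$ is infinite, $\beta'$ cannot be positive everywhere. In line with Remarks 3 and 4 of [11], we then read (B) as follows: $\beta$ is carried by a non-degenerate interval $\Lambda\supseteq\operatorname{supp}(G_0)$, closed in $(0,\infty)$, on which $\beta'$ is continuous and positive. Otherwise, $\Lambda:=(0,\infty)$.

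*Remark 2* The kernel is bounded and is a scale mixture of centred normal densities (Feller [2], Sect. VI.2). Hence it is positive, even, and decreasing on $[0,\infty)$. Its variation is therefore $2K(0)$, which gives $\|K(\cdot-h)-K\|_1\le2K(0)|h|$. Also, $K_{\sigma'}\ge(\sigma/\sigma')K_\sigma$ for $\sigma\le\sigma'$, which gives $\|K_\sigma-K_{\sigma'}\|_1\le2(1-\sigma/\sigma')$. Thus, for all $\theta,\theta'$ and all $\sigma,\sigma'>0$,
$$\|K_\sigma(\cdot-\theta)-K_{\sigma'}(\cdot-\theta')\|_1\lesssim\frac{|\theta-\theta'|+|\sigma-\sigma'|}{\sigma}.\tag{6}$$
The usual truncation inequality gives the tail bound $\int_{|x|>T}K\le\frac T2\int_{-2/T}^{2/T}(1-\Phi_K)\lesssim T^{-r}$.

**Theorem 1** *Let $K$ be symmetric stable of index $0<r\le2$. Suppose that, for some $b,c_0>0$ and $0<\delta\le p<\infty$,*
$$F_0(\{\theta:|\theta|>t\})\lesssim e^{-c_0t^p}\quad\text{for large }t,\tag{4}$$
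*and that $\alpha$ has density*
$$\alpha'(\theta)\propto e^{-b|\theta|^\delta},\qquad\theta\in\mathbb R.\tag{5}$$
*Suppose that* (A) *and* (B) *hold with $\gamma_j\le\gamma_j^0$, the inequality being strict if $r_j>0$, for $j=1,2$. Put*
$$\nu:=\max\Big\{\frac1p+\frac1r+\frac1{\gamma_1^0},\ 1+\frac r{\gamma_1^0}+\frac r{\gamma_2^0}\Big\},\qquad\kappa:=1+\frac\nu2,\qquad\varepsilon_n:=n^{-1/2}(\log n)^\kappa.$$
*Then, for a sufficiently large constant $M$,*
$$\mathbb E_0\,\pi\big(d_{\mathrm H}(f_{F,G},f_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)=O(n^{-2}).$$

Theorem 1 of [11] is the case $\gamma_2^0=\infty$, with $p=1$ for $r\le1$ and $p=r/(r-1)$ for $r>1$; conditions (2)–(5) keep the numbers they have there. In that case,
$$\kappa=\frac32+\frac1{2r}+\frac1{2\gamma_1^0}\quad\text{if }0<r\le1,\qquad\kappa=\frac32+\frac r{2\gamma_1^0}\quad\text{if }1<r\le2.$$

*Proof* Write $L:=\log n$. Throughout, $n$ is large and constants do not depend on $n$. By Sethuraman [12], we may take
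$$F=\sum_{j\ge1}v_j\prod_{i<j}(1-v_i)\,\delta_{\theta_j},\qquad G=\sum_{j\ge1}w_j\prod_{i<j}(1-w_i)\,\delta_{\sigma_j},$$
where $v_j\sim\mathrm{Beta}(1,|\alpha|)$, $\theta_j\sim\bar\alpha$, $w_j\sim\mathrm{Beta}(1,|\beta|)$ and $\sigma_j\sim\bar\beta$ are all independent. Let $\Omega$ be the set of sequences $\omega=(v_j,\theta_j,w_j,\sigma_j)_{j\ge1}$, with $v_j,w_j\in[0,1]$, for which both series have mass one. We regard $\pi$ as a law on $\Omega$ and write $f_\omega$ for $f_{F,G}$. Define
$$\Omega_k:=\Big\{\omega:\ |\theta_j|\le n\text{ and }\tfrac1n\le\sigma_j\le n\text{ for }j\le k,\quad\prod_{j\le k}(1-v_j)+\prod_{j\le k}(1-w_j)\le n^{-3}\Big\}.$$
The *box* $Q_k(\omega)$ consists of those $\omega'\in\Omega$ whose first $4k$ coordinates are each within $n^{-4}$ of those of $\omega$.

*Step 1: boxes are small.* We claim that
$$\|f_\omega-f_{\omega'}\|_1\lesssim n^{-3}\qquad\text{uniformly for }k\le n,\ \omega\in\Omega_k,\ \omega'\in Q_k(\omega).\tag{7}$$
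To draw an atom from $F$, take independent uniform variables $\xi_j$ on $[0,1]$ and select the first index with $\xi_j\le v_j$. Draw an atom from $G$ likewise and independently, and use the same uniform variables for $\omega'$. Outside an event of probability at most $2kn^{-4}+n^{-3}\le3n^{-3}$, both $\omega$ and $\omega'$ select the same two indices, and these are at most $k$. By (6), the selected kernels are then at $L^1$-distance $\lesssim n\cdot n^{-4}$. Their expectations are $f_\omega$ and $f_{\omega'}$, so (7) follows.

*Step 2: one box lies next to $f_0$.* We find a box $B$ and a constant $c_1$ such that
$$\sup_{\omega\in B}\|f_\omega-f_0\|_1\lesssim n^{-3}\qquad\text{and}\qquad\pi(B)\ge e^{-c_1L^{\nu+1}}.\tag{8}$$
Put
$$a:=RL^{1/p},\qquad[s,S]:=\Lambda\cap\big[R^{-1}L^{-1/\gamma_1^0},\,RL^{1/\gamma_2^0}\big].$$
For a large constant $R$, the length $S-s$ is bounded away from zero, and (1) and (4) give $F_0([-a,a]^c)+G_0([s,S]^c)\lesssim n^{-3}$. Conditioning $F_0$ and $G_0$ on these intervals thus gives a mixture $f_1$ with $\|f_1-f_0\|_1\lesssim n^{-3}$.

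Apply Lemma 1 of the Appendix to $f_1$ with $u=(10+6/r)L$. By the definition of $\nu$, we can take $N\lesssim L^\nu$. We obtain a mixture $f_*$, with at most $N$ locations in $[-a,a]$ and $N$ scales in $[s,S]$, such that $\|f_1-f_*\|_\infty\lesssim n^{-4-3/r}$. With $T:=n^{1+3/r}$, the tail bound of Remark 2 gives
$$\|f_1-f_*\|_1=2\int(f_1-f_*)^+\le4T\|f_1-f_*\|_\infty+2\int_{|x|>(T-a)/S}K\lesssim n^{-3}.$$
Every probability vector of length $N$ has a stick-breaking form whose $N$th stick equals one. Hence $f_*=f_{\omega_*}$ for some $\omega_*\in\Omega_N$ whose atoms lie in $[-a,a]$ and $[s,S]$. By (7), the box $B:=Q_N(\omega_*)$ satisfies the first part of (8).

Next, $\alpha'\ge n^{-C}$ on $[-a,a]$ and $\beta'\ge n^{-C}$ on $[s,S]$, for some constant $C$. Indeed, the exponent in (5) is $O(L^{\delta/p})=O(L)$. For finite $\gamma_j$, the exponents in (2) and (3) are $O(L^{\gamma_j/\gamma_j^0}(\log L)^{r_j})=O(L)$. The rest of $[s,S]$ lies in a fixed compact subset of $\Lambda$, where $\beta'$ is bounded away from zero. Moreover, the $\mathrm{Beta}(1,\lambda)$ law gives mass at least $\min(h^\lambda,\lambda h)$ to every subinterval of $[0,1]$ of length $h$. So each of the $4N$ independent conditions defining $B$ has probability at least $n^{-C'}$, for some constant $C'$. This proves (8).

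*Step 3: few boxes carry almost all the prior mass.* Let $H:=\lceil c_2L^{\nu+1}\rceil$. By a union bound and Markov's inequality,
$$\pi(\Omega_H^c)\le H\Big\{\bar\alpha([-n,n]^c)+\bar\beta([\tfrac1n,n]^c)\Big\}+n^3\Big\{\Big(\frac{|\alpha|}{1+|\alpha|}\Big)^H+\Big(\frac{|\beta|}{1+|\beta|}\Big)^H\Big\}.$$
By (2), (3) and (5), the first term is $O(e^{-n^c})$ for some $c>0$. For a large constant $c_2$, it follows from (8) that
$$\pi(\Omega_H^c)\le n^{-2}\pi(B).\tag{9}$$
On $\Omega_H$, each of the first $4H$ coordinates ranges in an interval of length at most $2n$. Cut each interval into $2n^5$ equal pieces, and choose a point of $\Omega_H$ in every resulting cell that contains one. This covers $\Omega_H$ by boxes $Q_H(\omega)$ with $\omega\in\Omega_H$. For some constant $c_3$, their number is at most $(2n^5)^{4H}\le e^{c_3L^{\nu+2}}$.

*Step 4: the posterior.* For $x\in\mathbb R^n$ and measurable $A\subseteq\Omega$, put
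$$f_0^n(x):=\prod_{i=1}^nf_0(x_i),\qquad m_A(x):=\int_A\prod_{i=1}^nf_\omega(x_i)\,\mathrm d\pi(\omega).$$
If $\pi(A)>0$, then $\bar m_A:=m_A/\pi(A)$ is a positive probability density. Let $U:=\{\omega:d_{\mathrm H}(f_\omega,f_0)>M\varepsilon_n\}$. Since $\pi(U\mid x)\le1\wedge(m_U/m_B)$ and $f_0^n\le|f_0^n-\bar m_B|+f_0^n\wedge\bar m_B$,
$$\mathbb E_0\,\pi(U\mid X_1,\dots,X_n)\le\|f_0^n-\bar m_B\|_1+\frac1{\pi(B)}\int f_0^n\wedge m_U.\tag{10}$$
The first term is at most $n\sup_{\omega\in B}\|f_\omega-f_0\|_1\lesssim n^{-2}$. For the second, let $Q$ run over the boxes of Step 3 that meet $U$ and have positive prior mass. Then $m_U\le m_{\Omega_H^c}+\sum_Qm_Q$, so
$$\int f_0^n\wedge m_U\le\pi(\Omega_H^c)+\sum_Q\int\sqrt{f_0^n\,\bar m_Q}.\tag{11}$$

Fix such a $Q$. By (7), every mixture $g$ of the densities $\{f_\omega:\omega\in Q\}$ is within Hellinger distance $O(n^{-3/2})$ of some $f_\omega$ with $\omega\in U$. Hence $d_{\mathrm H}(g,f_0)\ge M\varepsilon_n/2$, that is, $\int\sqrt{f_0g}\le1-M^2\varepsilon_n^2/8$. Under $\bar m_Q$, the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ is such a mixture. Integrating out $x_n,\dots,x_1$ in turn, we get
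$$\int\sqrt{f_0^n\,\bar m_Q}\le e^{-M^2n\varepsilon_n^2/8}=e^{-M^2L^{\nu+2}/8}.$$
By (8), (9) and (11), the second term in (10) is therefore at most
$$n^{-2}+\exp\big\{c_1L^{\nu+1}+(c_3-M^2/8)L^{\nu+2}\big\},$$
which is $O(n^{-2})$ once $M^2>8c_3$. $\square$

*Remark 3* The bound in Theorem 1 is summable in $n$, so under its assumptions the posterior probability also tends to zero almost surely. Since $d_{\mathrm H}^2$ is bounded and convex, the posterior mean density $\hat f_n$ satisfies $\mathbb E_0\|\hat f_n-f_0\|_1^2\le4\,\mathbb E_0d_{\mathrm H}^2(\hat f_n,f_0)\lesssim\varepsilon_n^2$.

## Appendix

The lemma used in Step 2 rests on the product form of the Fourier transform of $f_{F,G}$. Each of the two factors is an average of exponentials and is bounded by one, so the factors can be approximated separately by the same estimate.

**Lemma 1** *Let $\Phi_K(t)=e^{-\rho|t|^r}$ with $\rho>0$ and $0<r\le2$. Let $a,u>0$ and $0<s\le S<\infty$, and let $N$ be an integer with*
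$$N\ge e^2\max\Big\{\frac as\Big(\frac u\rho\Big)^{1/r},\ \Big(\frac Ss\Big)^ru\Big\}.$$
*Given distributions $F$ on $[-a,a]$ and $G$ on $[s,S]$, there are distributions $F_*$ and $G_*$ on the same intervals, each supported on at most $N$ points, such that*
$$\|f_{F,G}-f_{F_*,G_*}\|_\infty\le Cs^{-1}e^{-u/2},$$
*where $C$ depends only on $\rho$ and $r$.*

*Proof* The vector $(\int\theta^j\,\mathrm dF)_{1\le j<N}$ lies in the convex hull of the compact curve $\{(\theta^j)_{1\le j<N}:|\theta|\le a\}\subset\mathbb R^{N-1}$. By Carathéodory's theorem, it is a convex combination of at most $N$ points of the curve. This gives $F_*$ with the same moments of order less than $N$ as $F$. In the same way, choose $G_*$ with $\int\sigma^{rj}\,\mathrm dG_*=\int\sigma^{rj}\,\mathrm dG$ for $0\le j<N$.

The Fourier transform of $f_{F,G}$ is
$$\int e^{it\theta}\,\mathrm dF(\theta)\cdot\int e^{-\rho|t|^r\sigma^r}\,\mathrm dG(\sigma).$$
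Let $\Delta(t)$ be the change in this product when $(F,G)$ is replaced by $(F_*,G_*)$.

Suppose that $\rho|st|^r\le u$. Both exponents, $z=it\theta$ and $z=-\rho|t|^r\sigma^r$, then satisfy $\operatorname{Re}z\le0$ and $|z|\le N/e^2$. Taylor's formula gives
$$\Big|e^z-\sum_{j<N}\frac{z^j}{j!}\Big|\le\frac{|z|^N}{N!}\le\Big(\frac{e|z|}N\Big)^N\le e^{-N}\le e^{-u}.$$
The integrals of the Taylor polynomials are unchanged by the replacement. So each factor changes by at most $2e^{-u}$, and $|\Delta(t)|\le4e^{-u}$.

If $\rho|st|^r>u$, we use the trivial bound $|\Delta(t)|\le2e^{-\rho|st|^r}$. In either case,
$$|\Delta(t)|\le4e^{-u/2}e^{-\rho|st|^r/2}.$$
By Fourier inversion, $\|f_{F,G}-f_{F_*,G_*}\|_\infty\le\int|\Delta(t)|\,\mathrm dt\le Cs^{-1}e^{-u/2}$. $\square$
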